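# Generalization limits of one-shot ensembles for distributed linear classification with label noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** A common way to distribute a linear classifier is to train a model on each of $m$ blocks of $N$ examples and add the results. We study the best accuracy that such a scheme can have when the local learners and their locally computed weights are arbitrary. The inputs are uniform on a cube of fixed dimension $d$, the Bayes boundary is a hyperplane lying in the middle half of the cube, labels are flipped with probability at most $\eta$, and $N\ge N_0(d)$. For fixed $0<\eta\le 1/4$ and local models from any data-independent linear space of fixed dimension $p\ge d+1$, the minimax excess error is $N^{-1}\exp\{-\Theta(\min(\sqrt{\ln m},N))\}$, up to constant factors. With unrestricted local models and any monotone combining rule, it is $N^{-1}m^{-1/d}$ up to powers of $\ln m$. Pooling the data gives order $(mN)^{-1}$. The lower bounds apply to such combinations of tuning-free Markov-ensemble SVMs, whatever their regularization parameters and resampling rule.

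**Keywords:** SVM; ensemble learning; distributed learning; label noise; minimax lower bounds

**Mathematics Subject Classification:** 62C20, 62H30, 68Q32

## 1. Introduction

The linear support vector machine (SVM) is attractive for distributed data because linear models can be merged by adding them. Jiang et al. [1] recently proposed the SVM based on non-hyperparameter tuning (SNHT). It trains several linear SVMs with prescribed regularization parameters on Markov-resampled subsets, and adds them with weights determined by their training errors. They state a learning rate that approaches $O(1/N)$ under an approximation condition. They also apply SNHT to each block of a distributed data set, and study this application experimentally. This raises the question of how far below $1/N$ the error can be pushed by using $m$ blocks, if the regularization, the resampling and the weights are all chosen in the best possible way.

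Much is known about particular one-shot procedures. Zhang et al. [2] and Rosenblatt and Nadler [3] showed that averaging empirical risk minimizers attains the pooled rate for smooth problems when the blocks are large enough. Tepavčević et al. [4] analyzed weighted averaging with additional data at the server. Shamir et al. [5] gave a strongly convex problem on which averaging empirical minimizers is no better than using one machine. Banerjee et al. [6] found that averaging isotonic estimators improves pointwise accuracy at the expense of uniform accuracy. Qiao et al. [7] proved that a majority vote of local nearest-neighbor classifiers attains the pooled nonparametric rate. For arbitrary procedures with $B$-bit messages, Salehkaleybar et al. [8] obtained a nearly sharp rate containing the term $N^{-1/2}(mB)^{-1/d}$ in smooth convex optimization.

These results leave the question open. A lower bound for a specified estimator does not exclude a better local learner. A communication lower bound does not apply to real-valued outputs of unlimited precision. Moreover, a classifier depends only on the sign of the sum, so a machine with an unusually informative block can dominate by giving itself a very large weight. A bias–variance argument does not cover this possibility.

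We answer the question for halfspaces with bounded label noise [9], in the model of Section 2: uniform inputs on a cube, a boundary in its middle half, fixed dimension $d$, and $N\ge N_0(d)$. The contributions are as follows.

- For sums of local models from any data-independent space of fixed dimension $p\ge d+1$, the best gain over one machine is $\exp\{\Theta(\Lambda)\}$, up to constant factors, uniformly over noise bounds $0\le\eta\le1/4$. Here
$$\Lambda=\min\Big\{\sqrt{\ln(1/\eta)\ln m},\ N\ln(1/\eta),\ \ln m\Big\}. \tag{1.1}$$
In particular, at a fixed positive noise level no kernel of fixed rank gains any positive power of $m$.
- For unrestricted local models, any monotone combining rule and fixed $0<\eta\le1/4$, the best gain is $m^{1/d}$ up to powers of $\ln m$.
- The lower bounds need no moment assumptions on the local outputs. They use distributions for which a block contains, on average, less than one flipped label.

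Section 2 defines the model, and Section 3 gives the algorithms for the upper bounds. Section 4 states the tools and the main results. Section 5 discusses the consequences for SNHT, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Classification model

Let $\mathcal X=[-\frac12,\frac12]^d$, and write $x=(u,z)$ with $u\in\mathcal U=[-\frac12,\frac12]^{d-1}$. The affine functions $\theta(u)=b+\langle a,u\rangle$ form a $d$-dimensional space with norm
$$\|\theta\|=\sup_{\mathcal U}|\theta|=|b|+\|a\|_1/2 .$$
Put $\Theta=\{\theta:\|\theta\|\le1/4\}$. As in [1], $\mathrm{sgn}(0)=1$.

**Definition 2.1.** For $0\le\eta\le1/4$, the class $\mathcal P_\eta$ consists of the distributions on $\mathcal X\times\{-1,1\}$ for which $X$ is uniform and, for some $\theta\in\Theta$,
$$P\{Y\ne\mathrm{sgn}(z-\theta(u))\mid X=(u,z)\}\le\eta\quad\text{almost everywhere}.$$

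The excess error of a classifier is its misclassification rate minus the Bayes risk. It lies between one half of, and all of, the volume of the set where the classifier differs from $\mathrm{sgn}(z-\theta(u))$.

### 2.2. One-shot ensembles

There are $m\ge2$ machines, holding independent blocks of $N$ i.i.d. examples each. Machine $j$ produces a function $g_j:\mathcal X\to\mathbb R$. It may use its own block, private randomness, a shared random seed independent of the data, and the numbers $d,m,N,\eta$. Different machines may use different algorithms. All procedures are jointly measurable.

**Definition 2.2.**

1. An ensemble is *additive* if it predicts $\mathrm{sgn}\sum_jg_j(x)$.
2. An additive ensemble has *rank $p$* if all possible outputs $g_j$ lie in a common linear space of dimension at most $p$. This space may depend on $d,m,N,\eta$ and the seed, but not on the data.
3. An ensemble is *monotone* if it predicts $F_x(g_1(x),\dots,g_m(x))\in\{-1,1\}$, where $F_x$ is nondecreasing in each argument. The rule $F_x$ may depend on the seed, but not on the data.

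Let $\mathcal M_{\rm add}$, $\mathcal M_p$ and $\mathcal M_{\rm mon}$ be the corresponding minimax expected excess errors over $\mathcal P_\eta$. Clearly $\mathcal M_{\rm mon}\le\mathcal M_{\rm add}\le\mathcal M_p$.

**Remark 2.1.** Any weight computed from block $j$ can be absorbed into $g_j$, and dividing the sum by a positive normalizing constant does not change its sign. Rank $p$ covers linear kernels, polynomial kernels of fixed degree, and a fixed number of shared random features. Monotone rules include weighted majorities, medians, trimmed means and hierarchical votes.

## 3. Algorithms and computational complexity

### 3.1. Two ensemble algorithms

Given $n$ examples, a *net estimator* is a minimizer of the training error over a fixed maximal $1/n$-separated subset of $\Theta$. Machine $j$ first computes a net estimator $\hat\theta_j$, called its *pilot*, from its first $\lfloor N/2\rfloor$ examples. We call its other examples *fresh*. By Proposition 4.1 below, there is $r_0=r_0(d)\ge1$ such that
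$$P\{N\|\hat\theta_j-\theta\|>r_0\}\le1/16 .$$
Put $H=2\cdot4^{d-1}$ and $N_0=\max\{4(r_0+2),4H\}$.

**Algorithm 1** (certified linear models)

**Input:** an odd integer $K$ and $0<t\le1$.

1. Draw $\theta_j$ uniformly from the ball of radius $(r_0+1)/N$ around $\hat\theta_j$.
2. Divide $\mathcal U$ into $4^{d-1}$ congruent cubes. Over each cube form a positive and a negative box, defined by $0<\pm(z-\theta_j(u))\le t/N$.
3. Set $I_j=1$ if each of the $H$ boxes contains at least $K$ fresh examples, and the majority label of its first $K$ equals the sign of the box. Otherwise set $I_j=0$.

**Output:** $g_j(x)=(I_j+m^{-2})(z-\theta_j(u))$.

**Algorithm 2** (local votes)

**Input:** $0<t\le1/6$ and $R\ge r_0$.

**Output:** the function $g_j$ defined at $x=(u,z)$ as follows.

1. If $|z|>1/4$, return $\mathrm{sgn}(z)$.
2. Otherwise, if $|z-\hat\theta_j(u)|>R/N$, return $\mathrm{sgn}(z-\hat\theta_j(u))$.
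3. Otherwise, return the label of the first fresh example $(u',z')$ in the box
$$\|u'-u\|_\infty\le t,\qquad |(z'-\hat\theta_j(u'))-(z-\hat\theta_j(u))|\le t/N .$$
Return $0$ if there is none.

In both cases the final classifier is $\mathrm{sgn}\sum_jg_j$.

**Remark 3.1.** Algorithm 1 puts almost all the weight on the rare machines that happen to hold many examples very close to the boundary. The inputs of both algorithms are fixed in Appendix B from $d,m,N,\eta$, without validation.

### 3.2. Computational complexity

For fixed $d$, enumeration finds a pilot in $O(N^{d+1})$ operations. The remaining cost is $O(N)$ per machine for Algorithm 1, and $O(N)$ per machine and query for Algorithm 2. These algorithms are not SVMs. Their purpose is to show that the lower bounds have the right order.

## 4. Estimates of generalization ability

### 4.1. Main tools

The first proposition is a standard fast-rate estimate (compare [9]). It provides the benchmark.

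**Proposition 4.1.** *There are $C_0,c_0>0$, depending only on $d$, such that for $P\in\mathcal P_\eta$ and any net estimator based on $n$ examples,*
$$P\{n\|\hat\theta-\theta\|\ge r\}\le C_0e^{-c_0r},\qquad r>0 .$$
*The minimax excess error with $n$ pooled examples is of order $1/n$, and is at least $3/(32n)$.*

The next two propositions yield the finite-rank lower bound. The first extracts suitable coordinates from an arbitrary feature map.

**Proposition 4.2.** *Let $0<\xi<1$, and let $\phi_1,\dots,\phi_n$ be nonzero vectors in a real space of dimension at most $p$, with $n>(1+8/\xi)^p$. Then there are a nonzero subspace $W$, a basis $\psi_1,\dots,\psi_r$ of $W$, and vectors $\psi_1',\dots,\psi_r'\in W$ such that, for each $i$:*

1. *$\psi_i$ and $\psi_i'$ are positive multiples of $\phi_{k_i}$ and $\phi_{l_i}$ for some $k_i\ne l_i$;*
2. *every coordinate of $\psi_i-\psi_i'$ in this basis has absolute value at most $\xi$.*

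The second limits how accurately the direction of an independent sum can respond to a change of distribution. Below, $|\cdot|$ is the Euclidean norm.

**Proposition 4.3.** *Let $L\ge r\ge1$, and let $V=V_1\cup\dots\cup V_r$ be a union of nonempty finite sets. For $v\in V$ let $P_v=\bigotimes_{j=1}^mP_{j,v}$, where $P_{j,v}$ has density in $[1/L,L]$ with respect to a probability measure $Q_j$. Suppose that every function $\pi(v)=\sum_j\int h_j\,dP_{j,v}$ with bounded $h_j$ satisfies*
$$\max_V|\pi|\le L\max_{V_i}|\pi|,\qquad i=1,\dots,r. \tag{4.1}$$
*Let $Z=\sum_jZ_j$, where $Z_j\in\mathbb R^r$ is a function of the $j$-th factor. If*
$$P_v\{|Z^{(i)}|<\varepsilon|Z|\}\ge1-\varepsilon\quad\text{for all } i \text{ and all } v\in V_i, \tag{4.2}$$
*then $\varepsilon\ge10^{-10}L^{-17}$.*

The last proposition passes from linear statistics to arbitrary monotone rules.

**Proposition 4.4.** *Let $a$ be a random parameter. For $j\le m$, let $p^\pm_{j,a}$ be probability densities with respect to a probability measure $Q_j$, with values in $[1/L_j,L_j]$. Suppose that*
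$$\mathbb E_a\Big(\int g\,(p^+_{j,a}-p^-_{j,a})\,dQ_j\Big)^2\le\kappa_j\int g^2\,dQ_j\quad\text{for all } g\in L^2(Q_j). \tag{4.3}$$
*Let $X_j$ be a real function of the $j$-th factor, not depending on $a$. Let $F=F(X_1,\dots,X_m)\in[0,1]$ be nondecreasing in each argument. Then, for every integer $\ell\ge1$, its expectations under the two product laws satisfy*
$$\mathbb E_a\big|\mathbb E_a^+F-\mathbb E_a^-F\big|\le\Big(\ell^3\sum_jL_j\kappa_j\Big)^{1/2}+2^{-\ell}\sum_jL_j .$$

The propositions are proved in Appendix A.

### 4.2. Main results

**Theorem 4.1.** *Fix $d\ge1$ and $p\ge d+1$. Let $m\ge2$, $N\ge N_0$ and $0\le\eta\le1/4$, and define $\Lambda$ by (1.1), with $\ln(1/0)=\infty$. Then*
$$\frac{e^{-C_p\Lambda}}{N}\le\mathcal M_p\le\frac{C_d\,e^{-c_d\Lambda}}{N}.$$
*The positive constants depend only on their subscripts. The upper bound is attained with affine local models.*

**Theorem 4.2.** *Fix $d\ge1$ and $0<\eta\le1/4$. For all $m\ge2$ and $N\ge N_0$,*
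$$\frac{c_{d,\eta}}{N\,(m\ln^3m)^{1/d}}\le\mathcal M_{\rm mon}\le\mathcal M_{\rm add}\le\frac{C_d}{N}\Big(\frac{\ln m}{m}\Big)^{1/d}.$$

The theorems are proved in Appendix B.

**Remark 4.1.** (1) Fix $\eta>0$ and let $m=\lceil N^\alpha\rceil$ with $\alpha>0$. The three minimax rates are:

| Procedure | Excess error |
|---|---|
| Additive ensemble of fixed rank | $N^{-1+o(1)}$ |
| Additive or monotone ensemble | $N^{-1-\alpha/d+o(1)}$ |
| Pooled data | $\Theta(N^{-1-\alpha})$ |

(2) For fixed $\eta>0$, $N$ and $p$, the error $\mathcal M_p$ does not tend to zero as $m\to\infty$. More generally, a gain of a fixed positive power of $m$ at fixed rank is possible exactly when $\eta\le m^{-\Omega(1)}$.

(3) The lower bound of Theorem 4.1 is motivated by the classical limits on rational approximation of a jump, due to Zolotarev and Newman (see [10]). The root of a sum of affine functions of one variable is a ratio of two sums. The lower bound of Theorem 4.2 uses two known ideas: hiding a moment-matched perturbation in an unknown direction [11], and bounding the information in a short message by Bessel's inequality [12]. Propositions 4.2–4.4 are what allow arbitrary features, unbounded outputs and monotone rules.

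## 5. Discussions and explanations

### 5.1. Applications to distributed SNHT

On one block, SNHT outputs a linear function. This remains true for any number of base models, any regularization parameters, any resampling chain within the block and any weights. Jiang et al. [1] do not specify how the block outputs are merged. If they are added with locally computed weights, Theorem 4.1 applies. If they are merged by majority vote, Theorem 4.2 applies.

The conclusions of [1] suggest polynomial and Gaussian kernels as extensions. For sums of block outputs, a polynomial kernel of fixed degree remains subject to Theorem 4.1, and every kernel remains subject to Theorem 4.2.

The hard distributions are close to the favorable case for a linear SVM. They are noise-free outside $|z|\le1/(4N)$. For $1\le B\le N$, the function $Bz$ therefore has hinge risk at most $1/B+5/(8N)\le2/B$. Taking $B=\lambda^{-1/3}$ shows that the regularization error, with Euclidean penalty, is at most $3\lambda^{1/3}$ for $N^{-3}\le\lambda\le1$. Thus the approximation condition of [1] holds with $s=1/3$ on that range of $\lambda$. We do not claim it for smaller $\lambda$.

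### 5.2. Explanations of learning performance

The loss comes from the combining rule, since one round of short messages suffices for the pooled rate. To see this, take $R=C\ln(mN)$. By Proposition 4.1, with probability at least $1-1/(mN)$ all the pilots and the pooled net estimator are within $R/N$ of $\theta$.

Let each machine send its pilot and the examples within vertical distance $4R/N$ of it. On average these number $O(\ln(mN))$. The center minimizes the error on the received examples over the points of the pooled net within $2R/N$ of $\hat\theta_1$. On the event above, these candidates include the pooled minimizer and agree on every unsent example. The output is then a pooled net estimator, so its expected excess error is $O(1/(mN))$.

## 6. Conclusions

For the halfspace model of Definition 2.1, with fixed dimension and fixed positive noise level, adding local models of fixed rank gains only a subpolynomial factor in $m$. Unrestricted models and monotone rules raise the best gain to $m^{1/d}$, up to logarithms. No improvement of tuning, resampling or weighting within the blocks can pass these limits.

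We have not determined the sharp constant in the exponent of Theorem 4.1, the exact logarithmic factor in Theorem 4.2, or the behavior when the dimension or the rank grows. Weights fitted jointly at the center from further data lie outside our model.

## Appendix A. Proofs of propositions

**Proof of Proposition 4.1.** Let $\theta_0$ be a net point within $1/n$ of $\theta$. By comparing volumes, at most $(2k+3)^d$ net points $\theta'$ satisfy $k\le n\|\theta'-\theta\|<k+1$.

For such a point, the difference between the $0$–$1$ losses of $\theta'$ and $\theta_0$ is bounded by $1$ and has second moment at most $(k+2)/n$. Its mean is at least $(ck-1)/n$, because the $L^1$ and supremum norms of affine functions are equivalent. For $k\ge2/c$, Bernstein's inequality shows that $\theta'$ has no more training errors than $\theta_0$ with probability at most $e^{-c'k}$. Summing over $k$ gives the tail bound, and hence expected excess error $O(1/n)$.

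For the lower bound, take the noise-free distributions with $\theta=0$ and $\theta=1/(4n)$. With probability at least $3/4$, no example falls between the two boundaries. The two expected excess errors therefore sum to at least $3/(16n)$. ■

**Proof of Proposition 4.2.** We may assume that the $\phi_k$ span the space. For positive scales $s_k$, let $\mathcal K=\mathrm{conv}\{\pm s_k\phi_k\}$, with associated norm $\|\cdot\|_{\mathcal K}$. By comparing volumes, two of the unit vectors $\phi_k/\|\phi_k\|_{\mathcal K}$, with indices $k\ne l$, are within $\xi/4$ of each other. Since $s_k\|\phi_k\|_{\mathcal K}\le1$, there is $c>0$ with
$$2s_k\phi_k-c\phi_l\in(\xi/2)\mathcal K .$$
Double $s_k$, and call $c\phi_l$ the current *partner* of $k$.

Start with all scales equal to $1$ and repeat this step indefinitely. The body $\mathcal K$ only grows. So, at every stage, each index that has been doubled satisfies $s_k\phi_k-c\phi_l\in(\xi/2)\mathcal K$ with its current partner.

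Let $J\neq\emptyset$ be the set of indices doubled infinitely often. Put
$$W=\mathrm{span}\{\phi_k:k\in J\},\qquad \mathcal K_J=\mathrm{conv}\{\pm s_k\phi_k:k\in J\}.$$
The other scales stay bounded. Hence there is a fixed bounded set $B$ such that, at all late stages,
$$s_k\phi_k-c\phi_l\in(\xi/2)\mathcal K_J+B,\qquad k\in J. \tag{A.1}$$
If $\phi_l\notin W$, passing to the quotient by $W$ bounds $c$ independently of the stage. After enlarging $B$, we then have $s_k\phi_k\in(\xi/2)\mathcal K_J+B$.

The sets $\mathcal K_J$ eventually contain any bounded subset of $W$. Stop at a late stage where $B\cap W\subset(\xi/2)\mathcal K_J$. For each $k\in J$, either $s_k\phi_k\in\xi\mathcal K_J$, or its partner lies in $W$ and, by (A.1), differs from it by an element of $\xi\mathcal K_J$.

Choose a basis $\psi_1,\dots,\psi_r$ of $W$ of maximal volume among the vectors $s_k\phi_k$, $k\in J$. By Cramer's rule, all points of $\mathcal K_J$ have coordinates in $[-1,1]$. Thus no basis vector lies in $\xi\mathcal K_J$, and the partners $\psi_i'$ have the required properties. ■

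**Proof of Proposition 4.3.** Suppose that $\varepsilon<10^{-10}L^{-17}$. Put $Q=\bigotimes_jQ_j$ and
$$\gamma=10^{-4}L^{-5},\qquad \rho=2\sqrt{L\gamma}=0.02L^{-2}.$$

*Step 1: choice of scale.* Let $Z_j'$ be independent copies of $Z_j$ under $Q$, and define
$$\nu(\sigma)=\sum_j\mathbb E_Q\min\{1,|Z_j-Z_j'|^2/\sigma^2\}.$$
This function is continuous and tends to $0$ at infinity.

Suppose first that $\nu(0+)=\sum_jQ\{Z_j\ne Z_j'\}\le\gamma$. By Fubini's theorem there are constants $z_j$ with $\sum_jQ\{Z_j\ne z_j\}\le\gamma$. Then $Z$ equals $z=\sum_jz_j$ with probability at least $1-L\gamma$ under every $P_v$. So (4.2) gives $|z^{(i)}|<\varepsilon|z|$ for all $i$, which is impossible.

Otherwise, since (4.2) is scale invariant, we may assume that $\nu(1)=\gamma$. Choose constants $z_j$ so that $Y_j=Z_j-z_j$ satisfies $\sum_j\mathbb E_Q\min\{1,|Y_j|^2\}\le\gamma$. Put
$$\bar Y_j=Y_j\mathbf 1\{|Y_j|\le1\},\quad \bar Z=\sum_j(z_j+\bar Y_j),\quad \mu(v)=\mathbb E_v\bar Z,\quad M=\max_V|\mu| .$$
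For all $v\in V$,
$$\sum_j\mathbb E_v|\bar Y_j|^2\le L\gamma,\qquad \sum_jP_v\{|Y_j|>1\}\le L\gamma. \tag{A.2}$$

*Step 2: the means are small.* Let $v\in V_i$. By (A.2) and Chebyshev's inequality, with positive probability we have $Z=\bar Z$, $|\bar Z-\mu(v)|\le\rho$, and the event in (4.2). Hence $|\mu^{(i)}(v)|\le\varepsilon M+2\rho$. By (4.1) and $r\le L$, we get $M\le L^{3/2}(\varepsilon M+2\rho)$. Therefore
$$M\le4L^{3/2}\rho=0.08L^{-1/2}.$$

*Step 3: large summands are rare.* Fix $v\in V_i$. Let $G_j$ be the event that $|Y_k|\le1$ for all $k\ne j$ and $|\sum_{k\ne j}(\bar Y_k-\mathbb E_v\bar Y_k)|\le\rho$. It is independent of $Y_j$ and has probability at least $1/2$. Since $|\mathbb E_v\bar Y_j|\le\rho/2$, on $G_j$ we have
$$|Z-Y_j|\le M+3\rho/2\le0.11L^{-1/2}.$$
Let $B_{j,i}=\{|Y_j|>1,\ |Y_j^{(i)}|\ge L^{-1/2}|Y_j|\}$. On $G_j\cap B_{j,i}$,
$$|Z^{(i)}|\ge0.89L^{-1/2}|Y_j|,\qquad |Z|\le1.11|Y_j|,$$
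so the event in (4.2) fails. These intersections are disjoint for different $j$. Thus $\sum_jP_v(B_{j,i})\le2\varepsilon$. The events $B_{j,1},\dots,B_{j,r}$ cover $\{|Y_j|>1\}$, so
$$\sum_jQ\{|Y_j|>1\}\le2L^2\varepsilon. \tag{A.3}$$

*Step 4: small summands have small variance.* Let $v\in V_i$. By (4.2) and (A.3), $|\bar Z^{(i)}|<\varepsilon|\bar Z|$ outside an event of $P_v$-probability at most $3L^3\varepsilon$. By independence and (A.2),
$$\mathbb E_v|\bar Z|^2\le M^2+L\gamma\le1,\qquad \mathbb E_v(\bar Z^{(i)})^4\le8\big(M^4+3(L\gamma)^2+4L\gamma\big)\le1 .$$
The Cauchy–Schwarz inequality gives
$$\sum_j\mathrm{Var}_v\bar Y_j^{(i)}\le\mathbb E_v(\bar Z^{(i)})^2\le\varepsilon^2+\sqrt{3L^3\varepsilon}\le3L^{3/2}\sqrt\varepsilon .$$
The lower density bound gives $\mathrm{Var}_Q\bar Y_j^{(i)}\le L\,\mathrm{Var}_v\bar Y_j^{(i)}$. Consequently,
$$\gamma=\nu(1)\le2\sum_jQ\{|Y_j|>1\}+2\sum_{i,j}\mathrm{Var}_Q\bar Y_j^{(i)}\le4L^2\varepsilon+6L^{7/2}\sqrt\varepsilon<\gamma,$$
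a contradiction. ■

**Proof of Proposition 4.4.** Adjoin an independent uniform variable to each factor to break ties. This preserves (4.3). We can then write $X_j$ as a nondecreasing function of a variable $U_j$ that is uniform on $(0,1)$ under $Q_j$.

*Step 1: an inequality for monotone functions.* Let $h:(0,1)\to[0,1]$ be nondecreasing. For a dyadic interval $I$, let $H_I$ be its normalized Haar function, positive on the right half. Then
$$\hat h(I):=\int hH_I=\int T_I\,dh,\qquad T_I(u)=|I|^{-1/2}\mathrm{dist}(u,\mathbb R\setminus I).$$
Put $w_I=1/i$ if $I$ is the $i$-th interval of its length, counted from the nearer end of $(0,1)$. We claim that
$$T_I(u)T_I(v)\le w_I\,u(1-v)\quad\text{for } u\le v \text{ in } I .$$
This is clear for $I=(0,1)$. If $I$ lies in the left half, the left side is at most $(u-\inf I)/2\le u/(2i)$, and $1-v\ge1/2$. The right half is symmetric.

Hoeffding's covariance identity states that
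$$\mathrm{Var}\,h=\iint\min(u,v)\,(1-\max(u,v))\,dh(u)\,dh(v).$$
So the sum of $\hat h(I)^2/w_I$ over the intervals of any one length is at most $\mathrm{Var}\,h$. Summing over all $I$ with $|I|>2^{-\ell}$, we obtain
$$\sum_I\hat h(I)^2/w_I\le\ell\,\mathrm{Var}\,h,\qquad \sum_Iw_I\le1+\sum_{l=1}^{\ell-1}2l\le\ell^2. \tag{A.4}$$
By monotonicity, the rest of the Haar expansion of $h$ has $L^1$ norm at most $2^{-\ell}$.

*Step 2: interpolation.* Fix $a$, and put $\Delta_j=p^+_{j,a}-p^-_{j,a}$. For $0\le s\le1$, let $\mathbb E_s$ refer to the product of the densities $p^-_{j,a}+s\Delta_j$. The functions $h_j(u)=\mathbb E_s[F\mid U_j=u]$ are nondecreasing, and
$$\frac d{ds}\mathbb E_sF=\sum_j\int h_j(U_j)\Delta_j\,dQ_j,\qquad \sum_j\mathrm{Var}_sh_j(U_j)\le\mathrm{Var}_sF\le1 .$$
The variance inequality holds because the centered $h_j(U_j)$ are projections of $F$ onto mutually orthogonal subspaces.

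Let $M_j^2=\sum_Iw_I\big(\int H_I(U_j)\Delta_j\,dQ_j\big)^2$, summed over $|I|>2^{-\ell}$. We have $\int\Delta_j\,dQ_j=0$, $|\Delta_j|\le L_j$ and $\mathrm{Var}_{Q_j}\le L_j\mathrm{Var}_s$. By (A.4) and two applications of Cauchy–Schwarz,
$$\Big|\frac d{ds}\mathbb E_sF\Big|\le\Big(\ell\sum_jL_jM_j^2\Big)^{1/2}+2^{-\ell}\sum_jL_j .$$
Finally, $\mathbb E_aM_j^2\le\ell^2\kappa_j$ by (4.3) and (A.4). Integrating over $s$ and averaging over $a$ completes the proof. ■

## Appendix B. Proofs of theorems

**Proof of Theorem 4.1, lower bound.** If $\Lambda=\ln m$, the claim follows from Proposition 4.1 with $n=mN$. Otherwise $\beta:=\ln(1/\eta)<\ln m$. Put
$$D=\min\{N,\lceil\sqrt{\ln m/\beta}\,\rceil\},\qquad t=\eta^D,\qquad L=(4e/\eta)^{(p+1)D},$$
$$\varepsilon=10^{-11}L^{-17},\qquad \xi=\varepsilon/(2p),\qquad n=\lceil(10/\xi)^p\rceil .$$
Note that $1\le\beta D\le2\Lambda$.

*Step 1: the distributions.* Divide the slab $0\le z<t/N$ into $n$ layers of height $\delta=t/(nN)$. For $v\in[-1,1]^n$, let the regression function $\mathbb E[Y\mid X]$ equal $v_k$ on layer $k$, $-1$ below the slab and $1$ above it.

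Let $\Gamma$ consist of $D+1$ equally spaced points from $1-2\eta$ to $1-\eta$. Let $\mathcal V$ be the set of $v$ with entries in $\pm\Gamma$, with at most $p+1$ constant runs, and with all negative entries before all positive ones. The corresponding distributions belong to $\mathcal P_\eta$, and $|\mathcal V|\le(2n(D+1))^{p+1}$.

Condition on the event that each machine has at most $D$ examples in the slab. This is automatic if $D=N$. If $D<N$, it fails with probability at most $mt^{D+1}\le1/4$. Its probability does not depend on $v$, and the machines remain independent.

Let $P_{j,v}$ be the conditional law of the data and private randomness of machine $j$, and let $Q_j=P_{j,0}$. The density $dP_{j,v}/dQ_j$ is a product of at most $D$ factors $1\pm v_k$. It is a polynomial in $v$ of degree at most $D$, and it lies in $[\eta^D,2^D]\subset[1/L,L]$ for $v\in\mathcal V$.

*Step 2: test points.* Consider a rank-$p$ ensemble with sum $G=\sum_jg_j$ and worst-case expected excess error $\mathcal E$. Suppose that
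$$\mathcal E\le\frac{\varepsilon\delta}{4|\mathcal V|}. \tag{B.1}$$
Draw $x_k$ uniformly from layer $k$. For each $v\in\mathcal V$, the conditional expected number of points $x_k$ that receive a non-Bayes label is at most $4\mathcal E/\delta$. Summing over $\mathcal V$, we can fix the seed and the points so that, for every $v\in\mathcal V$, all $x_k$ receive their Bayes labels with probability at least $1-\varepsilon$.

*Step 3: coordinates.* Let $\phi_k$ be evaluation at $x_k$, viewed as a linear functional on the model space. It is nonzero, because $G(x_k)<0$ with positive probability when all entries of $v$ are negative. Apply Proposition 4.2, and put
$$Z_j=(\psi_1(g_j),\dots,\psi_r(g_j)),\qquad \tau_i=\min(k_i,l_i).$$
Cutting after the layers $\tau_1,\dots,\tau_r$ produces at most $p+1$ groups of layers. Let $V_i\subset\mathcal V$ consist of all $v$ that are constant on each group, with values in $-\Gamma$ up to layer $\tau_i$ and in $\Gamma$ afterwards.

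For $v\in V_i$, with probability at least $1-\varepsilon$ one of $\psi_i(G),\psi_i'(G)$ is negative and the other is nonnegative. In that case
$$|Z^{(i)}|\le|(\psi_i-\psi_i')(G)|\le\xi\sqrt r\,|Z| .$$
The middle term is positive, so $Z\ne0$ and $|Z^{(i)}|<\varepsilon|Z|$. Thus (4.2) holds.

*Step 4: extrapolation.* By Lagrange interpolation, a univariate polynomial of degree at most $D$ that is bounded by $1$ on $\Gamma$, or on $-\Gamma$, is bounded on $[-1,1]$ by
$$\sum_{k=0}^D\frac{2^D}{(\eta/D)^Dk!\,(D-k)!}=\frac{(4D/\eta)^D}{D!}\le(4e/\eta)^D .$$
Applying this to each group value in turn gives (4.1). Proposition 4.3 now contradicts the choice of $\varepsilon$, so (B.1) is false. Its right side is at least $N^{-1}e^{-C\beta D}$ with $C=C(p)$, which proves the bound. ■

**Proof of Theorem 4.1, upper bound.** Constants depend only on $d$. Let $\beta=\ln(1/\eta)$. Run Algorithm 1 with an odd $K\le N/(4H)$ and
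$$t=\exp\{-\bar\beta K/(10(d+1))\},$$
where $K$ and the finite number $\bar\beta\in[1,\beta]$ are chosen below. Put $E_j=N\|\theta_j-\theta\|$. By Proposition 4.1, $\mathbb EE_j\le C$.

*Step 1: accurate candidates can pass.* Since $N\ge N_0$, all boxes lie in $\mathcal X$ and have volume $2t/(HN)$. The probability $q$ that each contains at least $K$ fresh examples therefore does not depend on $\theta_j$. The multinomial probability that each contains exactly $K$ gives
$$q\ge e^{-4}\big(t/(2HK)\big)^{HK}.$$
The random perturbation of the pilot ensures $P\{E_j\le t/4\}\ge ct^d$. On this event, at least $3/4$ of each box has Bayes label equal to the sign of the box. An example in the box has that label with probability at least $9/16$, so each majority test succeeds with probability at least $1/2$. Given $\theta_j$ and the box memberships, the tests are independent. Hence
$$\pi:=P\{I_j=1\}\ge cqt^d\ge\exp(-C_1\bar\beta K^2). \tag{B.2}$$

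*Step 2: inaccurate candidates rarely pass.* Suppose that $E_j>2t$. Take the small cube at a vertex of $\mathcal U$ where $|\theta_j-\theta|$ is maximal. On this cube, $\theta_j-\theta$ has constant sign and absolute value at least $\|\theta_j-\theta\|/2>t/N$. Both boxes over it thus have the same Bayes label. One of their majority tests succeeds with probability at most
$$(4\eta(1-\eta))^{K/2}\le\eta^{K/10}\le t^{d+1},$$
by Chernoff's bound and the inequality $4\eta(1-\eta)\le\eta^{1/5}$ on $[0,1/4]$. Therefore
$$\mathbb E\big[I_jE_j\mathbf 1\{E_j>2t\}\big]\le Cqt^{d+1}. \tag{B.3}$$

*Step 3: parameters.* If $\ln m<2C_1$, a single pilot already proves the claim. Otherwise put $\bar\beta=\min\{\beta,\ln m/(2C_1)\}$. Let $K$ be the largest odd integer not exceeding
$$\min\Big\{N/(4H),\ \sqrt{\ln m/(2C_1\bar\beta)}\Big\}.$$
Then $\pi\ge m^{-1/2}$ and $\bar\beta K\ge c\Lambda$.

*Step 4: the weighted average.* The final boundary $\bar\theta$ is the average of the $\theta_j$ with weights $I_j+m^{-2}$. With $B_j=\sum_{i\ne j}I_i$,
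$$N\|\bar\theta-\theta\|\le2t+\sum_j\frac{I_jE_j\mathbf 1\{E_j>2t\}}{1+B_j}+\sum_j\frac{m^{-2}E_j}{m^{-1}+B_j}.$$
The binomial variable $B_j$ is independent of machine $j$, and $\mathbb E(1+B_j)^{-1}\le1/(m\pi)$. By (B.2) and (B.3), the first sum has mean at most $Ct$. The second has mean at most $C(e^{-(m-1)\pi}+1/m)\le C'/m$. The expected excess error is therefore at most $C(t+1/m)/N\le C'e^{-c\Lambda}/N$. ■

**Proof of Theorem 4.2, lower bound.** Constants may depend on $d$ and $\eta$.

*Step 1: the distributions.* For $0<\rho<1$, let
$$\psi=(1-\eta)\mathbf 1_{[-\rho,\rho]}+\omega\,\mathbf 1_{[1,2]},$$
where $\omega$ is the polynomial of degree less than $d$ for which the moments of $\psi$ of orders $0,\dots,d-1$ vanish. It solves a fixed nonsingular linear system with right side $O(\rho)$. Fix $\rho$ so small that $|\omega|\le\eta/2$ on $[1,2]$, and put
$$f^\pm(s)=(1-\eta)\,\mathrm{sgn}(s)\mathbf 1\{|s|>\rho\}\pm\psi(s).$$
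Then $1-3\eta/2\le|f^\pm|\le1-\eta/2$, and $f^\pm$ changes sign only at $\mp\rho$.

Let $\delta=1/(4N)$ and $0<t\le1/8$, and write $z=\delta w$. Draw $a$ uniformly from $[-\frac1{4d},\frac1{4d}]^{d-1}$ and, independently, $b$ uniformly from $[-\frac12,\frac12]$. Put $\vartheta(u)=b+\langle a,u\rangle$, so that $\|\vartheta\|\le5/8$.

Let $P^\pm_{a,b}$ have regression function $f^\pm((w-\vartheta(u))/t)$ on the slab $|w|\le1$, and $\mathrm{sgn}(z)$ outside it. Both distributions belong to $\mathcal P_\eta$. On the set $|w-\vartheta(u)|<\rho t$, their Bayes labels are $+1$ and $-1$ respectively.

Fix a test point $x=(u_0,\delta w_0)$ with $|w_0|\le1/4$, and fix $s$ with $|s|<\rho t$. Consider the boundaries
$$\vartheta_a(u)=w_0-s+\langle a,u-u_0\rangle .$$
Their intercepts $b=w_0-s-\langle a,u_0\rangle$ lie in $[-\frac12,\frac12]$. Write $P_a^\pm$ for the corresponding distributions, and put $\psi_a(u,w)=\psi((w-\vartheta_a(u))/t)$.

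*Step 2: a Bessel inequality.* We claim that, for $g\in L^2(\mathcal U\times[-1,1])$,
$$\mathbb E_a\Big(\int g\psi_a\Big)^2\le Ct^d\int g^2. \tag{B.4}$$
For $d=1$ this is Cauchy–Schwarz. For $d\ge2$, take a smooth compactly supported $\chi\ge0$ that equals $1$ on $\mathcal U$, and let $\Psi(r)=\int\psi(y)\psi(y+r)\,dy$. The Gram kernel of the $\psi_a$ in $L^2(\mathbb R^d,\chi(u)\,du\,dw)$ is
$$t\int\chi(u)\,\Psi\big(\langle a-a',u-u_0\rangle/t\big)\,du .$$
The function $\Psi$ is continuous and compactly supported, and its moments of orders below $d$ vanish. It is therefore the $d$-th derivative of a compactly supported $C^d$ function. Integrating by parts $d$ times in the direction $a-a'$ bounds the kernel in absolute value by
$$Ct\min\{1,(t/|a-a'|)^d\}.$$
The integral of this bound over $a'\in\mathbb R^{d-1}$ is at most $Ct^d$. Schur's test, with $g$ extended by zero, gives (B.4).

*Step 3: the blocks.* Condition on all algorithmic randomness, on which examples lie in the slab, and on all examples outside it. The law of this information does not depend on $a$ or on the sign $\pm$.

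If machine $j$ has $k_j$ examples in the slab, let $Q_j$ make them independent and uniform with fair labels. The conditional densities are
$$p^\pm_{j,a}=\prod_{i=1}^{k_j}\Big(1+y_if^\pm\big((w_i-\vartheta_a(u_i))/t\big)\Big),$$
so we can take $L_j=(2/\eta)^{k_j}$.

Their difference telescopes into $k_j$ terms. Term $i$ is $2y_i\psi_a(u_i,w_i)$ times a function of the other examples that is bounded by $2^{k_j-1}$. Use Cauchy–Schwarz over the terms and the other examples, and then (B.4) in example $i$. This gives (4.3) with $\kappa_j=Ck_j^24^{k_j}t^d$.

Each $k_j$ is binomial with mean $1/2$, so $\mathbb EA^{k_j}\le e^{A/2}$ for $A\ge1$. Apply Proposition 4.4 with $X_j=g_j(x)$, and then remove the conditioning. The prediction $\hat y(x)$ of any monotone ensemble satisfies
$$\mathbb E_a\big|P_a^+\{\hat y(x)=1\}-P_a^-\{\hat y(x)=1\}\big|\le C(\ell^3mt^d)^{1/2}+Cm2^{-\ell}.$$
Take $\ell=\lceil\log_2(4Cm)\rceil$ and $t=c(m\ln^3m)^{-1/d}$ with $c$ small. The right side is then at most $1/2$, and so
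$$\mathbb E_a\big[P_a^+\{\hat y(x)=-1\}+P_a^-\{\hat y(x)=1\}\big]\ge1/2. \tag{B.5}$$

*Step 4: integration.* The sum of the two expected excess errors under $P^\pm_{a,b}$ is at least
$$(1-\eta)\,\delta\int_{|w_0-\vartheta(u_0)|<\rho t}\big[P^+_{a,b}\{\hat y(x)=-1\}+P^-_{a,b}\{\hat y(x)=1\}\big]\,du_0\,dw_0 .$$
Average over $(a,b)$, restrict to $|w_0|\le1/4$, and change variables from $b$ to $s=w_0-\vartheta(u_0)$. By (B.5), the average is at least $(1-\eta)\delta\rho t/2$. Hence some distribution in the family has expected excess error at least $ct/N$. ■

**Proof of Theorem 4.2, upper bound.** Run Algorithm 2 with $t=(560\ln m/m)^{1/d}$ and $R=C_2\ln m$, where $C_2=C_2(d)$ is large. If $t>1/6$, then $m$ is bounded in terms of $d$, and a single pilot suffices.

Points with $|z|>1/4$ receive their Bayes labels. Fix any other $x$, and put
$$s=N|z-\theta(u)|,\qquad E=N\|\hat\theta_j-\theta\| .$$
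Let $\zeta\in\{-1,0,1\}$ be $g_j(x)$ times the Bayes label of $x$, and let $p_\pm=P\{\zeta=\pm1\}$.

The box in step 3 of the algorithm does not reach the top or bottom of $\mathcal X$. Its volume is at least $2t^d/N$ and does not depend on the pilot. So it contains a fresh example with a probability $q\ge t^d/2$ that also does not depend on the pilot. For large $C_2$, Proposition 4.1 gives $P\{E>R\}\le q/8$.

Suppose that $s>t(1+2r_0)$. Within the box, $z'-\theta(u')$ differs from $z-\theta(u)$ by at most $t(1+2E)/N$. Thus the box lies on the same side of the boundary as $x$ when $E\le r_0$. Also, a vote cast in step 2 is correct when $E\le R$. The conditional mean of $\zeta$ is therefore at least $q/2$ if $E\le r_0$, and at least $-q$ if $r_0<E\le R$. It follows that
$$p_+-p_-\ge q\Big(\frac{15}{32}-\frac1{16}-\frac18\Big)\ge\frac q4,\qquad p_-\le2q .$$
By Chernoff's bound, the ensemble gives $x$ a non-Bayes label with probability at most
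$$\big(1-(\sqrt{p_+}-\sqrt{p_-})^2\big)^m\le e^{-mq/140}\le m^{-2}.$$

If $s\ge2R$, then $\zeta=1$ whenever $E<s/2$. An error requires at least half of the machines to have $\zeta\ne1$. By Markov's inequality and Proposition 4.1, this has probability at most $Ce^{-cs}$.

Finally, the distribution of $s$ under a uniform test point has density at most $2/N$. The expected excess error is thus at most
$$\frac CN\big(t+Rm^{-2}+e^{-cR}\big)\le\frac{C't}{N},$$
which proves the theorem. ■
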